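# The Sample Complexity of Learning Multi-dimensional Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fully tree-augmented multi-dimensional classifier is learned by computing a directed spanning tree over its $m$ feature variables, whereas an undirected tree suffices for a one-dimensional classifier. We show that this change can increase the required amount of data exponentially. We assume that the data are generated by such a classifier, with a known feature selection subgraph, tables of bounded size, parameters bounded away from zero and no weak tree arcs. The goal is to recover its trees up to orientation and its posterior log-odds up to a small error per arc. In the worst case, maximum likelihood needs $\Theta(m)$ samples and minimum description length needs $\Theta(m\log m)$. Both need $\Theta(\sqrt m)$ if all feature variables have equally many values. With too few samples, their accuracy can be close to $1/2$ although accuracy close to $1$ is attainable. We also give a polynomial algorithm that reaches the goal from $O(\log m)$ samples.

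## 1 Introduction

Van der Gaag and De Waal (2006) extended the tree-augmented (TAN) classifiers of Friedman, Geiger and Goldszmidt (1997) to several class variables. In their model, different feature variables may have different class parents. The weight of an arc between two features then depends on its direction, and the undirected spanning tree of Chow and Liu (1968) has to be replaced by a directed one. The algorithm of Edmonds (1967) finds this tree in polynomial time. Later work developed further learning methods and studied the cost of inference (Bielza, Li and Larrañaga, 2011; Benjumeda, Bielza and Larrañaga, 2018).

We ask what the step from undirected to directed trees costs in *data*. The question matters because good performance on small data sets was one of the original arguments for these classifiers.

Earlier results suggest that it costs nothing. Undirected trees without weak or nearly deterministic edges are recovered from logarithmically many samples (Nikolakakis, Kalogerias and Sarwate, 2019; Bresler and Karzand, 2020). Such samples also suffice for naive Bayesian classifiers under a margin condition (Ng and Jordan, 2001). For directed spanning trees in other models, Jakobsen *et al.* (2022) prove consistency and Zhang, Mallick and Ni (2026) give a logarithmic bound. Both of these analyses, however, assume a gap between the true model and its competitors. In a multi-dimensional classifier, reversing an arc need not produce a gap, even if the arc is strong.

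We show that the cost can be exponential, and we determine it up to constant factors for the regular classifiers defined below. Reversing an arc between features with different class parents can increase the likelihood slightly, by chance or by overfitting. These gains add up along a path, until they pay for deleting an arc that is essential for classification. To our knowledge, neither this effect nor the resulting rates have been described before.

Section 2 reviews the learning algorithm, and Section 3 formulates the problem. Section 4 gives matching bounds for penalised likelihood. Section 5 shows that a different algorithm needs only logarithmically many samples, and Section 6 concludes.

## 2 Preliminaries

We consider discrete class variables $C=(C_1,\ldots,C_n)$ and feature variables $F_1,\ldots,F_m$, $m\ge2$. A given *feature selection subgraph* assigns to each $F_j$ a non-empty set $S_j$ of class parents, and each class variable occurs in some $S_j$. A classifier is *admissible* if its graph consists of these arcs, a directed spanning tree on the class variables and a directed spanning tree on the features. It predicts a joint class assignment of highest posterior probability, with ties broken uniformly at random. Its *accuracy* is the probability that all class variables are predicted correctly.

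Let $q_j$ and $s_j$ be the numbers of values of $F_j$ and of $S_j$. We give the root of the feature tree a constant dummy parent $F_0$, with $q_0=1$ and $S_0=\varnothing$. A feature tree is then a set of $m$ pairs $(i,j)$, namely its $m-1$ arcs and its *root pair*. With feature parent $F_i$, the table of $F_j$ has $p_{ij}=(q_j-1)q_is_j$ free parameters. The *skeleton* of a tree is its underlying undirected tree.

The data $D$ consist of $N$ independent samples. The $N$ values of a variable form its *column*. Hats denote empirical quantities, and logarithms are natural. An admissible classifier $B$ with $|B|$ free parameters is *$\lambda$-optimal* if it maximises the penalised log-likelihood
$$LL(B\mid D)-\lambda|B|.$$
We assume throughout that $0\le\lambda\le\sqrt N$. The learning problem of Van der Gaag and De Waal has $\lambda=0$, and the minimum description length (MDL) score has $\lambda=\frac12\log N$.

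Their decomposition applies for every $\lambda$. The parameters of a $\lambda$-optimal classifier are relative frequencies. Its class tree is a maximum spanning tree for symmetric weights $N\hat I(C_i;C_j)-O(\lambda)$. Its feature tree is a maximum directed spanning tree for the weights
$$w_{ij}=N\hat I(F_i;F_j\mid S_j)-\lambda(q_i-1)(q_j-1)s_j. \tag{1}$$
Note that $w_{ij}=w_{ji}$ whenever $S_i=S_j$.

## 3 Formulating the sample-size problem

### 3.1 Defining the problem

We use the same letter for a classifier and its distribution, and we fix positive constants $q,r,\eta,\gamma$.

**Definition 3.1 (Regular Classifier).** *An admissible classifier is* regular *if*

- *every variable has at most $q$ values and every feature has at most $r$ class parents;*
- *every parameter is at least $\eta$;*
- *for every arc $U\to V$ of the class tree or the feature tree, two rows of the table of $V$ that differ only in the value of $U$ have total variation distance at least $\gamma$.*

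We call the assignment to the other parents of $V$ in these two rows a *witness* for the arc. A variable may have any number of children, and $n\le rm$.

**Definition 3.2 (Closeness).** *An admissible classifier $Q$ is* $\varepsilon$-close *to $P$ if its two trees have the same skeletons as those of $P$, and*
$$\left|\log\frac{Q(c\mid f)}{Q(c'\mid f)}-\log\frac{P(c\mid f)}{P(c'\mid f)}\right|\le\varepsilon\deg(C_i)$$
*for all $i$, all feature assignments $f$, and all class assignments $c,c'$ that differ only in $C_i$. Here $\deg(C_i)$ is the number of arcs at $C_i$ in $P$.*

Closeness gives a guarantee like that of Ng and Jordan (2001). Say that $f$ has *margin* $\mu$ if the prediction $c$ of $P$ satisfies
$$\log\frac{P(c\mid f)}{P(c'\mid f)}\ge\mu\sum_{i:\,c_i\ne c_i'}\deg(C_i)\qquad\text{for all }c'.$$
By changing one class variable at a time, we see that an $\varepsilon$-close classifier makes the optimal prediction on every instance with margin greater than $\varepsilon$.

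**Problem 3.3.** *How many samples from a regular classifier $P$ does a learning algorithm need to return an $\varepsilon$-close classifier with probability at least $1-\varepsilon$?*

From now on, $P$ is regular and has feature tree $T^*$. Constants, including those in $O(\cdot)$, depend only on $q,r,\eta,\gamma$, except that those written $K,K_0,K_1$ may also depend on the stated tolerances. Orders of sample sizes refer to fixed tolerances.

### 3.2 Properties of regular classifiers

**Lemma 3.4.** *There is a constant $\alpha>0$ for which the following hold.*

1. *An assignment to $k$ variables has probability at least $\eta^k$, and $P(F_j\mid F_i,C)\ge\eta^2$ for $i\ne j$.*
2. *Let $\theta(y\mid x,s)$ be the table belonging to a tree arc with witness $s$. Every distribution of the form $\varphi(x)\psi(y)\theta(y\mid x,s)$ with entries at least $\eta^{3r+4}$ has mutual information at least $\alpha$.*
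3. *If a feature tree $T$ has $k$ edges outside the skeleton of $T^*$, then*
$$\sum_{(i,j)\in T}I(F_i;F_j\mid C)\le\sum_{(i,j)\in T^*}I(F_i;F_j\mid C)-\alpha k.$$
*The same holds for class trees, with $I(C_i;C_j)$.*

*Proof.* Given its predecessors in a topological order, a variable takes each value with probability at least $\eta$. This gives part 1.

For part 2, let $x,x'$ index the two distant rows. The ratio $\theta(y\mid x,s)/\theta(y\mid x',s)$ is at least $1+\gamma$ for some $y$ and at most $1$ for another. The distribution therefore has an odds ratio of at least $1+\gamma$, and compactness bounds its mutual information away from zero.

For part 3, note that the features form a Markov tree given $C$. Let $F_i,F_j$ be non-adjacent in $T^*$, and let $F_u,F_v$ be consecutive on the path from $F_i$ to $F_j$. By symmetry, assume $v\ne j$. By part 1, the channel from $F_v$ to $F_j$ given $C$ is a mixture that ignores its input with probability $\eta^2$. Data processing and convexity yield
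$$I(F_i;F_j\mid C)\le I(F_u;F_j\mid C)\le(1-\eta^2)I(F_u;F_v\mid C).$$
By parts 1 and 2, $I(F_u;F_v\mid C)$ is at least a positive constant.

The exchange theorem of Brualdi (1969) gives a bijection from the edges of $T$ outside $T^*$ to the edges of $T^*$ outside $T$, which maps each edge to one on the $T^*$-path between its ends. Summing over this bijection, and decreasing $\alpha$, proves the claim. The proof for class trees is the same without conditioning. □

For $\delta\le1$, we call the data *$\delta$-typical* if

- every assignment to at most $3r+4$ variables has a relative frequency within a factor $e^{\pm\delta}$ of its probability, and
- for all $i\ge0$ and $j\ge1$ with $i\ne j$, the sample mean of $\log P(F_j\mid F_i,C)$ is within $\delta$ of its expectation.

These are polynomially many conditions on bounded averages. By Lemma 3.4 and Hoeffding's inequality, they hold with any prescribed probability below $1$ once $N\ge K\log m$. On $\delta$-typical data, entropies and mutual informations of at most $3r+4$ variables are estimated to within $O(\delta)$.

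The next lemma shows that a classifier with the wrong root can still be close.

**Lemma 3.5.** *Let $Q$ be an admissible classifier with the true skeletons, whose parameters are relative frequencies in $\delta$-typical data. Let $Y_0,\ldots,Y_h$ be the path from the feature root of $P$ to that of $Q$. Suppose that $\delta\le\beta\le1$ and that*
$$\bigl|\log Q(Y_j\mid Y_{j-1},Y_{j+1},C)-\log P(Y_j\mid Y_{j-1},Y_{j+1},C)\bigr|\le\beta \tag{2}$$
*for all $j$ and all values, where $Y_{-1}$ and $Y_{h+1}$ are omitted. Then $Q$ is $O(\beta)$-close to $P$.*

*Proof.* Let $c,c'$ differ only in $C_i$. A tree distribution is the product of its vertex marginals and of one ratio of marginals per edge. The class tree thus contributes an error $O(\delta\deg(C_i))$ to the log-odds. So do the features off the path, which have the same parents in $P$ and $Q$.

It remains to compare $\Delta(y,c)=\log Q(y\mid c)-\log P(y\mid c)$ with $\Delta(y,c')$, where $y$ is an assignment to the path. Changing a fixed assignment $y^0$ into $y$ from left to right gives
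$$\Delta(y,c)=\Delta(y^0,c)+\sum_j e_j(y_{j-1},y_j,c).$$
By (2), $|e_j|\le2\beta$. Moreover, $e_j$ depends on $c$ only through the class parents of $Y_{j-1},Y_j,Y_{j+1}$. Let $J$ be the set of $j$ for which these include $C_i$, so that $|J|\le3\deg(C_i)$. Replacing $c$ by $c'$ changes the sum by at most $4\beta|J|$.

To treat $\Delta(y^0,c)$, let $E_{u,c}$ denote expectation under the distribution proportional to $P(y\mid c)\exp(u\sum_je_j)$. Since $Q(\cdot\mid c)$ sums to one,
$$\Delta(y^0,c)=-\log E_{0,c}\exp\sum_je_j=-\int_0^1\sum_jE_{u,c}\,e_j\;du.$$
Each of these distributions is a Markov chain with factors in $[\eta e^{-2},e^2]$. Its transition probabilities in both directions are bounded below by a constant, also after conditioning on a more distant coordinate. By coupling, the influence of one coordinate on another decays as $\rho^{\text{distance}}$ for a constant $\rho<1$.

The chains for $c$ and $c'$ have the same factors outside $J$. For $j\notin J$, conditioning on the two ends of the surrounding stretch of common factors shows that their laws of $(y_{j-1},y_j)$ differ by $O(\rho^{\operatorname{dist}(j,J)})$. Summing over $j$ gives $|\Delta(y^0,c)-\Delta(y^0,c')|=O(\beta|J|)$. □

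## 4 Learning by maximising the score

In this section we solve Problem 3.3 for $\lambda$-optimal classifiers.

**Theorem 4.1.** *Let $0\le\lambda\le\sqrt N$ and*
$$\Phi=\sqrt m+\left|\lambda-\tfrac12\right|m.$$

*(a) For all $q,r,\eta,\gamma$ and $\varepsilon>0$ there is a $K$ with the following property. If $P$ is regular and $N\ge K\Phi$, then with probability at least $1-\varepsilon$ every $\lambda$-optimal classifier is $\varepsilon$-close to $P$. If all features have equally many values, $N\ge K\sqrt m$ suffices.*

*(b) For every $0<\varepsilon\le\frac1{10}$ there are $q,\eta,\gamma,K$ with the following property. If $K\log m\le N\le\Phi/K$, there is a regular $P$ with three class variables, one class parent per feature and accuracy at least $1-2\varepsilon$, for which with probability at least $1-\varepsilon$ every $\lambda$-optimal classifier has accuracy at most $\frac12+\varepsilon$ and is not $1$-close to $P$. If also $N\le\sqrt m/K$, all features can be given equally many values.*

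Table 1 lists the resulting rates. The best penalty, $\lambda=\frac12$, amounts to the bias correction of Miller (1955) for empirical entropies.

| learning method | features with equally many values | general features |
|---|---|---|
| maximum likelihood | $\sqrt m$ | $m$ |
| MDL | $\sqrt m$ | $m\log m$ |
| $\lambda=\frac12$ | $\sqrt m$ | $\sqrt m$ |
| algorithm of Section 5 | $\log m$ | $\log m$ |

Table 1: Order of the worst-case sample size for regular classifiers, with $q$ fixed and large enough and $\eta,\gamma,\varepsilon$ fixed and small enough.

### 4.1 Bounding the gain from reversing a path

Using superscripts to number the samples, we define
$$\Lambda_{ij}=\sum_{t=1}^N\log\frac{P(F_i^t,F_j^t\mid C^t)}{P(F_i^t\mid C^t)P(F_j^t\mid C^t)},$$
$$X_{ij}=-N\hat H(F_j\mid F_i,S_j)-\sum_{t=1}^N\log P(F_j^t\mid F_i^t,C^t).$$
The term $\Lambda_{ij}$ is symmetric, and
$$w_{ij}=\Lambda_{ij}+(X_{ij}-\lambda p_{ij})-(X_{0j}-\lambda p_{0j}). \tag{3}$$
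Up to a term that is the same for all trees, the weight of a feature tree $T$ is therefore
$$w(T)=\sum_{(i,j)\in T}(\Lambda_{ij}+X_{ij}-\lambda p_{ij}).$$
A reversed arc may be misspecified. We thus need a bound on $X_{ij}$ that does not assume identically distributed observations.

**Lemma 4.2.** *Let $Z_1,\ldots,Z_M$ be independent variables with $k\le q$ values, whose distributions $\mu_t$ have entries at least $\eta^2$. Let $\hat\mu$ be their empirical distribution and $X=\sum_t\log(\hat\mu(Z_t)/\mu_t(Z_t))$. There is a constant $\kappa_0>0$ such that*
$$\log E\exp\left(\kappa\left(X-\tfrac{k-1}2\right)\right)\le O\left(|\kappa|/M+\kappa^2\right)$$
*for $0\le\kappa\le\kappa_0$. If all $\mu_t$ are equal, the bound holds for $|\kappa|\le\kappa_0$, and moreover $EX=\frac{k-1}2+O(1/M)$ and $EX^2=O(1)$.*

*Proof.* Let $\bar\mu$ be the average of the $\mu_t$. Then $X=X'+X''$, where
$$X'=M\,KL(\hat\mu\,\|\,\bar\mu),\qquad X''=\sum_t\log\frac{\bar\mu(Z_t)}{\mu_t(Z_t)}.$$
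For a value $z$, put $p=\bar\mu(z)$ and $u=\hat\mu(z)-p$. Uniformly,
$$(p+u)\log(1+u/p)=u+\frac{u^2}{2p}-\frac{u^3}{6p^2}+O(u^4).$$
We have $Eu=0$, and both $Eu^3$ and $Eu^4$ are $O(M^{-2})$. Also $Eu^2\le p(1-p)/M$, with equality if the $\mu_t$ coincide. Hence $EX'\le\frac{k-1}2+O(1/M)$, again with equality in that case.

Since $0\le X'\le M\|\hat\mu-\bar\mu\|_2^2/\eta^2$, Hoeffding's inequality gives $X'$ exponential tails, uniformly in $M$. Thus $\log Ee^{\kappa X'}\le\kappa EX'+O(\kappa^2)$ for small $|\kappa|$. If the $\mu_t$ coincide, then $X=X'$ and we are done. In general $Ee^{X''}=1$, so for $0\le\kappa<1$ Hölder's inequality gives
$$Ee^{\kappa X}\le\bigl(Ee^{\kappa X'/(1-\kappa)}\bigr)^{1-\kappa},$$
and the claim follows. □

**Lemma 4.3.** *For every $\varepsilon>0$ there is a $K_0$ such that, with probability at least $1-\varepsilon$, either the data are not $1$-typical or every directed path $\pi$ of $T^*$ satisfies*
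$$\sum_{(i,j)\in\pi}\left[(X_{ji}-\tfrac12p_{ji})-(X_{ij}-\tfrac12p_{ij})\right]\le K_0\left(\sqrt m+m/N\right).$$

*Proof.* Let $\tilde X_{ij}=X_{ij}-\frac12p_{ij}$ if every assignment to $(F_i,S_j)$ occurs at least $\eta^{r+1}N/3$ times, and let $\tilde X_{ij}=0$ otherwise. On $1$-typical data the first case always applies.

Given the class columns and the column of $F_i$, the variable $X_{ij}$ is a sum of $q_is_j$ independent variables of the kind in Lemma 4.2, one for each assignment to $(F_i,S_j)$. If $(i,j)\in T^*$, the distributions within each group coincide.

Given the class columns, the feature columns along a path form a Markov chain in either direction. We condition successively, backwards for $\sum\tilde X_{ji}$ and forwards for $-\sum\tilde X_{ij}$. For a path of $\ell$ arcs, each of these sums then has a logarithmic moment generating function of at most $O(\ell\kappa/N+\ell\kappa^2)$ on $[0,\kappa_0]$. Chernoff's bound gives, with probability at least $1-2e^{-x}$,
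$$\sum_{(i,j)\in\pi}(\tilde X_{ji}-\tilde X_{ij})\le O\bigl(\ell/N+\sqrt{\ell x}+x\bigr). \tag{4}$$

We treat all paths at once by a dyadic chaining argument. Call every single arc a *segment*. For $\ell=2,4,8,\ldots$, call a directed path from depth $k\ell$ to depth $(k+1)\ell$ a segment if its last vertex has a descendant $\ell$ levels deeper. A segment of length $\ell$ is determined by its last vertex, and the continuations below distinct last vertices are disjoint. There are thus at most $m/\ell$ segments of length $\ell$. With $x=2\log(m/\ell)+\log(4/\varepsilon)$, inequality (4) holds for all segments with probability at least $1-\varepsilon$.

Consider a path from depth $s$ to depth $t$. Among the intervals $[k\ell,(k+1)\ell]\subseteq[s,t]$, with $\ell$ a power of two, allow those with $\ell=1$ or $(k+2)\ell\le t$. The maximal allowed intervals partition the path into segments. The dyadic parent of a maximal interval is not allowed, so $k\ell<s+\ell$ or $k\ell>t-4\ell$. Each length therefore occurs at most five times. Summing (4) over the lengths gives a constant multiple of $m/N+\sqrt m+\log^2m$. □

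### 4.2 Showing that the sample size suffices

*Proof of Theorem 4.1(a).* Define the *defect* of a pair as $d_{ij}=I(F_j;C\mid F_i,S_j)$. The pairs of $T^*$ have defect zero. We choose $\zeta$ small in terms of $\varepsilon$, then $\delta$ small in terms of $\zeta$ and $\alpha$, and finally $K$ large.

With probability at least $1-\varepsilon$, the data are $\delta$-typical and satisfy the bound of Lemma 4.3, applied with $\varepsilon/2$. As $\lambda\le\sqrt N\le\delta N$, the class skeleton is then correct by Lemma 3.4, and
$$\Lambda_{ij}/N=I(F_i;F_j\mid C)+O(\delta),\qquad (X_{ij}-\lambda p_{ij})/N=-d_{ij}+O(\delta). \tag{5}$$
Reversing the arcs of a directed path $\pi$ of $T^*$ increases their total contribution to $w$ by at most
$$K_0(\sqrt m+m/N)+(\tfrac12-\lambda)\sum_{(i,j)\in\pi}(p_{ji}-p_{ij}).$$
The last sum is $O(m)$. If all features have equally many values, it telescopes to $O(1)$. Under either hypothesis of the theorem, the increase is at most $\delta N$.

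Let $T$ be an optimal feature tree, with $k$ edges outside the true skeleton. Call a pair of $T$ *bad* if its defect exceeds $\zeta$ and it is a reversed true arc or the root pair. Let $k'$ be the number of bad pairs.

Every vertex has only one parent in each tree, so the reversed arcs that are not bad form disjoint directed paths of $T^*$. The pair of $T$ entering the last vertex of such a maximal path is a wrong edge, a bad pair or the root pair. There are thus at most $k+k'+1$ paths.

We now compare $T$ with $T^*$. Common pairs cancel, and each of the paths gains at most $\delta N$. To the remaining $O(k+k'+1)$ pairs we apply (5) and part 3 of Lemma 3.4. This gives
$$0\le\frac{w(T)-w(T^*)}N\le-\alpha k-\zeta k'+O(\delta)(k+k'+1).$$
For small $\delta$ it follows that $k=k'=0$. So the feature skeleton is correct and all defects in $T$ are at most $\zeta$.

It remains to verify (2). On the path between the two roots,
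$$P(C,Y_{j+1},Y_j,Y_{j-1})=P(C,Y_{j+1})\,P(Y_j\mid Y_{j+1},C)\,P(Y_{j-1}\mid Y_j,C).$$
In the last two factors, replace $C$ by the class parents of $Y_j$ and of $Y_{j-1}$, respectively. The Kullback–Leibler divergence to the resulting distribution is a sum of at most two defects. By Pinsker's inequality, the total variation distance is at most $\sqrt\zeta$.

Under both distributions, the conditional law of $Y_j$ depends only on its two neighbours and the class parents of the three features. Assignments to these variables have probabilities bounded below, so the two conditional laws agree within a factor $e^{O(\sqrt\zeta)}$. The two new factors agree with the learned tables within a factor $e^{O(\delta)}$. Hence (2) holds with $\beta=O(\sqrt\zeta+\delta)$, and Lemma 3.5 applies. □

Only the bound on reversed paths required more than $O(\log m)$ samples. That bound is not needed if $T^*$ has bounded depth, or if every reversed true arc has a defect above a fixed constant. Nor is it needed for TAN classifiers: if every $S_j$ equals $C$, Lemma 3.4 applies directly to the weights (1) and all defects vanish. In these cases $O(\log m)$ samples suffice.

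### 4.3 Showing that the sample size is needed

We construct a classifier in which one essential arc is followed by a long chain of strong arcs, each of which fits the distribution equally well in both directions.

Fix $0<\varepsilon\le\frac1{10}$. A *noisy copy* of a value in $\{0,1,2\}$ equals that value with probability $\frac12$ and each other value with probability $\frac14$. The class variable $C_1$ is a fair bit, $C_2$ is a noisy copy of $C_1$, and $C_3$ is a bit that equals $C_1$ with probability $\frac12+\varepsilon$.

The feature tree is $F_1\to F_2\to\cdots\to F_m$. The class parent of $F_j$ is $C_3$ if $j=2$, it is $C_2$ if $4$ divides $j$, and it is $C_1$ otherwise. Each feature is a triple $F_j=(L_j,R_j,W_j)$, with $L_j,R_j\in\{0,1\}^b$ and $W_j\in\{0,1,2\}$. Given the parents of $F_j$, its components are drawn independently as follows.

- Every $R_j$ is uniform, and so are $L_1$ and $W_2$.
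- For $j\ne2$, $W_j$ is a noisy copy of the class parent of $F_j$.
- For $j\ge3$, $L_j$ is copied from $R_{j-1}$ with probability $\frac12$ and is drawn uniformly otherwise.
- The first bit of $L_2$ is the sum modulo $2$ of $C_3$ and the first bit of $R_1$, flipped with probability $\varepsilon$. Its other bits are uniform.

We choose $b$ so large that $a=I(R_2;L_3)\ge10/\varepsilon$. We also use two *padded* versions, in which an independent fair bit is appended to every $F_j$ with $j\equiv1\pmod 4$, or to every $F_j$ with $j\equiv3\pmod4$. All three versions are regular, with constants that depend only on $\varepsilon$.

The mutual information $I(F_i;F_j\mid S_j)$ equals $a$ if $i,j\ge2$ are consecutive, is at most $\log2$ for $(i,j)=(1,2)$, and is zero if $|i-j|\ge2$. In this subsection, *typical* means $\delta$-typical for a $\delta$ so small that, for large $N$, every $w_{ij}/N$ is within $\frac1{20}$ of $I(F_i;F_j\mid S_j)$. We put
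$$g_j=w_{j+1,j}-w_{j,j+1},\qquad G_t=\sum_{j=2}^{t-1}g_j,$$
so that $G_t$ is the gain from reversing the path from $F_2$ to $F_t$.

**Lemma 4.4.** *Let the data be typical. Suppose that for some $\tau$ we have $G_\tau\ge N$ and $G_t\ge-(a-1)N$ for $2\le t\le\tau$. Then no $\lambda$-optimal classifier contains the arc $F_1\to F_2$. Every such classifier has accuracy at most $\frac12+\varepsilon$ and is not $1$-close to $P$.*

*Proof.* Let $T$ contain $F_1\to F_2$, and let $t\le\tau$ be maximal such that $T$ contains $F_1\to\cdots\to F_t$. Delete $F_1\to F_2$ and reverse the path from $F_2$ to $F_t$. This leaves two directed trees, one with the old root and one with root $F_t$.

If $t=\tau$, attach $F_t$ to the old root. The weight increases by at least $G_\tau-(\log2+\frac1{10})N>0$.

If $t<\tau$, there is no arc between $F_t$ and $F_{t+1}$. Should $F_{t+1}$ be a descendant of $F_t$, the path to it therefore contains an arc between non-consecutive features. We then replace that arc by one from the old root to the same head, losing at most $N/10$. In either case we can now add $F_{t+1}\to F_t$. The weight increases by at least $G_t+(a-\log2-\frac15)N>0$. So $T$ is not optimal.

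In a classifier without $F_1\to F_2$, the log-odds of $C_3$ given all other variables do not depend on $F_1$. Under $P$, flipping the first bit of $R_1$ changes these log-odds by at least $2\log9>4$. As $\deg(C_3)=2$, the classifier is not $1$-close.

Finally, a correct prediction requires these log-odds, evaluated at the true $C_1,C_2$, to favour the true $C_3$; a tie leads to success with probability at most $\frac12$. Given $C_1,C_2,F_2,\ldots,F_m$, neither value of $C_3$ has probability above $\frac12+\varepsilon$. This bounds the accuracy. □

*Proof of Theorem 4.1(b).* Since $\Phi\le2m\sqrt N$, the hypotheses force $m$ and $N$ to be large when $K$ is large. The $W_j$ identify $C_1$ and $C_2$ with error probability $e^{-\Omega(m)}$, and the first bits of $R_1$ and $L_2$ identify $C_3$ with error probability $\varepsilon$. Thus $P$ has accuracy at least $1-2\varepsilon$. The data are typical with probability at least $1-\varepsilon/3$.

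We condition on class columns in which every class assignment has relative frequency at least $\eta^3/3$, as is the case for typical data. For $k\ge1$, the features $F_{4k+1},F_{4k+2},F_{4k+3}$ have the same class parent, so $g_{4k+1}=g_{4k+2}=0$. The gain
$$\xi_k=g_{4k-1}+g_{4k}$$
depends only on the *block* $(F_{4k-1},F_{4k},F_{4k+1})$. Given the class columns, the blocks are independent and identically distributed, and there are at least $m/5$ of them.

On typical data $|g_j|\le N/10$ for $j\ge2$, so every $G_t$ is within $N/5$ of the corresponding partial sum of the $\xi_k$. By Lemma 4.4, it suffices to show that these partial sums reach $2N$ before they fall to $-(a-2)N$.

*Case 1: $N\le\sqrt m/K_1$, for a large constant $K_1$.* We use the unpadded version. Reversing a block and exchanging $L$ with $R$ in each of its features preserves its distribution and negates $\xi_k$. Hence $\xi_k$ is symmetric.

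We show that $\xi_k$ does not degenerate as $N$ grows. Write the block as $(F^-,F^\circ,F^+)$. The penalties cancel, so $\xi_k=N\Psi(\hat P)$, where
$$\Psi=I(F^-;F^\circ\mid C_1)-I(F^-;F^\circ\mid C_2)+I(F^\circ;F^+\mid C_2)-I(F^\circ;F^+\mid C_1)$$
is viewed as a function of the joint distribution of $C$ and the block. Let $\nu$ be the empirical class distribution, and let $P_\nu=\nu(c)P(f^-,f^\circ,f^+\mid c)$.

A conditional mutual information is the mean of its information density, and its derivative in a given direction is the sum of that density against the direction. At $P_\nu$, the first two terms of $\Psi$ both have the information density of $(R^-,L^\circ)$, and the last two have that of $(R^\circ,L^+)$. So $\Psi$ and its gradient vanish at $P_\nu$.

Let $\chi$ map a string to $\pm1$ according to its first bit, and let $h=\chi(L^-)\chi(R^\circ)\mathbf 1\{C_1=0\}$. The perturbation $P_\nu(1+uh)$ preserves the class marginal. Among the entropies that make up $\Psi$, it changes only those of $(F^-,F^\circ,C_1)$ and $(F^-,F^\circ,C_2)$. The second derivative of $\Psi$ at $u=0$ is therefore
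$$E\bigl[E(h\mid F^-,F^\circ,C_1)^2\bigr]-E\bigl[E(h\mid F^-,F^\circ,C_2)^2\bigr]=E\operatorname{Var}(h\mid F^-,F^\circ,C_2)>0.$$
Along any sequence with $N\to\infty$ and $\nu$ convergent, $\sqrt N(\hat P-P_\nu)$ tends to a Gaussian vector with full support on the directions that preserve the class marginal. Hence $\xi_k$ tends in distribution to a non-zero quadratic form in that vector. By compactness of the range of $\nu$ and Fatou's lemma, the truncated variable $\xi_k'=\xi_k\mathbf 1\{|\xi_k|\le N/5\}$ has variance at least a constant $v>0$ for all large $N$.

On typical data $\xi_k'=\xi_k$. Stop the symmetric random walk with steps $\xi_k'$ when it leaves the interval $(-(a-2)N,\,2N)$. By optional stopping, it leaves at the lower end with probability at most $3/a\le\varepsilon/3$, and its expected duration is at most $a^2N^2/v$. It needs more than $m/5$ steps with probability at most $5a^2/(vK_1^2)\le\varepsilon/3$. This completes the first case.

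*Case 2: $\sqrt m/K_1<N\le\Phi/K$.* For consecutive $i,j\ge3$, both $P(F_j\mid F_i,C)$ and $P(F_j\mid C)$ depend on $C$ only through $S_j$. The last statement of Lemma 4.2 thus applies to each group of samples in $X_{ij}$ and $X_{0j}$. Each group has size $\Omega(N)$ except with exponentially small probability. It follows that $EX_{ij}=\frac12p_{ij}+O(1/N)$ and $EX_{ij}^2=O(1)$, and likewise for $X_{0j}$.

The terms $\Lambda$ in (3) cancel in $g_j$. Since $C_1$ has two values and $C_2$ has three, we obtain
$$E\xi_k=(\tfrac12-\lambda)(q_{4k}-1)(q_{4k+1}-q_{4k-1})+O(1/N),\qquad\operatorname{Var}\xi_k=O(1).$$
For one of the two padded versions, $E\xi_k\ge|\lambda-\frac12|-O(1/N)$. If $K$ is large compared with $K_1$, then
$$m\,E\xi_k\ge(K-K_1)N-O(K_1^2N)\ge KN/2.$$
The first $k_0=\lceil6m/K\rceil\le m/5$ steps thus have a total mean of at least $3N$. By Kolmogorov's inequality, one of their partial sums deviates from its mean by $N$ or more with probability
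$$O(k_0/N^2)=O(K_1^2/K+N^{-2})\le\varepsilon/3.$$
Otherwise the sums stay above $-N$ and reach $2N$. □

## 5 Learning from local tests

The failure in Section 4.3 comes from adding up many small errors. The following algorithm takes maxima of local statistics instead. Its tests are in the spirit of Bresler, Mossel and Sly (2008), and removing terminal vertices one at a time is an idea used for Gaussian networks by Ghoshal and Honorio (2017). The algorithm needs no faithfulness assumption and no bound on the number of children.

1. Construct the class tree by the algorithm of Chow and Liu.
2. Let $U=\{1,\ldots,m\}$. While $|U|\ge2$, choose distinct $j,k\in U$ that minimise
$$\sigma(j,k)=\max_{i,l\in U\setminus\{j\}}\hat I(F_j;F_i,F_l,S_i,S_l\mid F_k,S_j),$$
record the edge between $F_j$ and $F_k$, and remove $j$ from $U$.
3. For each of the $m$ possible roots, direct the recorded tree and estimate the parameters by relative frequencies. This gives a candidate classifier $Q$.
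4. Return a candidate of smallest *discrepancy*
$$\max\bigl|\log Q(F_j\mid F_k,F_i,S)-\log\hat P(F_j\mid F_k,F_i,S)\bigr|.$$
Here $F_k$ is the feature parent of $F_j$ in $Q$, $F_i$ is a child of $F_j$ in $Q$ or the dummy $F_0$, and $S=S_i\cup S_j\cup S_k$. The maximum is over all $j$, all such $i$ and all values.

If a required count is zero, the algorithm may return any admissible classifier. The conditional distribution under $Q$ in Step 4 is the normalised product of the tables of $F_j$ and $F_i$. For fixed $q$ and $r$, the running time is therefore polynomial in $m$ and $N$.

**Theorem 5.1.** *For all $q,r,\eta,\gamma$ and $\varepsilon>0$ there is a $K$ such that, given $N\ge K\log m$ samples from a regular classifier $P$, the algorithm returns an $\varepsilon$-close classifier with probability at least $1-\varepsilon$.*

*Proof.* Let the data be $\delta$-typical for a sufficiently small $\delta$. Step 1 finds the true class skeleton by Lemma 3.4.

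For Step 2, assume inductively that $U$ spans a subtree of $T^*$. Let $j$ be a deepest vertex of this subtree and $k$ its parent. All other variables in $\sigma(j,k)$ are non-descendants of $F_j$, so $\sigma(j,k)=O(\delta)$.

Now let $j,k$ be any pair for which $j$ has a true neighbour $i\in U\setminus\{k\}$. Write $F_u\to F_v$ for the true arc between $F_i$ and $F_j$. If $k$ is not a descendant of $v$, let $l=k$. Otherwise let $l$ be the child of $v$ on the path to $k$. In both cases $l\in U\setminus\{i,j\}$.

Fix values $f_k,f_l$ and an assignment $s$ to $S_i\cup S_j\cup S_l$ that extends a witness for the arc. Consider the conditional probability of $(F_u,F_v)=(x,y)$, and let $\theta_v,\theta_l$ be the tables of $F_v,F_l$. In the first case this probability has the form $\varphi(x)\theta_v(y\mid x,s)$. In the second case it is proportional to
$$\theta_v(y\mid x,s)\,\theta_l(f_l\mid y,s)\sum_cP(c\mid s)\,P(F_u=x\mid c)\,P(f_k\mid f_l,c).$$
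Both expressions have the form required in part 2 of Lemma 3.4. Together with part 1, this bounds $I(F_j;F_i\mid F_k,F_l,S_i,S_j,S_l)$ below by a positive constant. By the chain rule, $\sigma(j,k)$ is at least that constant minus $O(\delta)$.

For the minimising pair, $k$ is thus the only true neighbour of $j$ in $U$. The recorded edge is correct, and the induction continues.

In Step 4, the candidate with the true root has discrepancy $O(\delta)$, and hence so does the returned candidate $Q$. On the path between the two roots, both conditional distributions in (2) depend on $C$ only through the class parents of the three features involved. So (2) holds with $\beta=O(\delta)$, and Lemma 3.5 completes the proof. □

The logarithmic order cannot be improved when $q\ge2$, $\eta\le\frac14$ and $\gamma\le\frac12$. With one binary class variable and binary features, each of the $m!/2$ paths is the feature skeleton of a regular classifier. The data contain only $N(m+1)$ bits, so Fano's inequality gives $N=\Omega(\log m)$.

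Theorem 5.1 also separates the two methods in accuracy. In the classifiers of Section 4.3, with probability $1-e^{-\Omega(m)}$ an instance favours the true values of $C_1$ and $C_2$ by log-odds of order $m$. Changing only $C_3$ in the best assignment costs at least $\log9-\log\frac32>1$. Almost all instances therefore have a margin above a fixed positive constant. For large $m$, and with probability at least $1-\varepsilon$, the algorithm thus attains accuracy at least $1-3\varepsilon$ on these classifiers from $O(\log m)$ samples.

## 6 Conclusion

Allowing features to have different class parents keeps maximum-likelihood learning polynomial in time. For regular classifiers, however, it raises the worst-case sample size from logarithmic to linear in the number of features. No penalty $\lambda|B|$ with $0\le\lambda\le\sqrt N$ brings the order below $\sqrt m$. The loss is due to the learning criterion, since local tests retain the logarithmic order.

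Our bounds are worst-case results for a correctly specified feature selection subgraph, and we have not optimised their constants. The hard examples have deep feature trees and large, though fixed, sets of values. It remains open whether the lower bound of order $\sqrt m$ holds for binary features, and whether some other decomposable score attains the logarithmic order.
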